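# Staggered Adoption Forces Elliptical Errors in Scale Models for Difference-in-Differences with Few Treated Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

With few treated clusters, uniform confidence bands for event studies can be built by resampling control residuals, rescaled with the square root of a size-dependent covariance matrix. With one adoption date, the scale model behind this method leaves the shape of the error distribution free. We show that a second date removes this freedom: for almost every covariance structure, the model holds for two event studies with leads and lags if and only if the errors are elliptical. Without ellipticity, the band can have coverage close to zero even though the covariance model is correct. We give a different rescaling that is valid under a weaker assumption, with no restriction on shape.

## 1 Introduction

When few clusters are treated, the error of a Difference-in-Differences (DID) estimator does not average out, and its distribution has to be borrowed from untreated observations. Conley and Taber (2011) borrow it from identically distributed controls, and Ferman and Pinto (2019) first adjust for cluster size; see Alvarez, Ferman and Wüthrich (2025) for a survey. These methods are attractive because they do not specify the shape of the errors. Alvarez and Ferman (2023), henceforth AF, extend them to staggered adoption and uniform bands. For each treated unit, AF form the vector of contrasts that enters its event study. They assume that this vector, standardized by the square root of its covariance matrix, has the same distribution in clusters of all sizes.

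This assumption is made once for each treated unit, but always about the same controls. It is therefore natural to ask when the assumptions for two adoption dates can both be true. Changing the base period of an event study is a linear transformation, and symmetric square roots respect such transformations only up to a rotation. The rotation varies with cluster size, so the errors must have some rotational symmetry. How much is not evident, since there are only two dates and the sizes trace a single line in the space of covariance matrices.

In this note, we show that the answer is typically full symmetry. For event studies with leads and lags, we characterize the compatible distributions under explicit conditions on the covariances (Proposition 1). For almost every covariance structure they are exactly the elliptical ones, and only second moments are needed. Without leads, and with light tails, the contrasts of the later cohort must be elliptical (Proposition 2). We then show that the restriction matters for coverage (Proposition 3), and remove it by changing the rescaling (Proposition 4).

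That standardization is defined only up to rotation is well known (Kessy, Lewin and Strimmer, 2018), as is the relevance of the choice of root in non-Gaussian volatility models (Hafner, Herwartz and Maxand, 2022). Abdelgalil and Georgiou (2024) study the rotations produced by transporting covariance matrices around loops, which in their problem may be chosen freely. Classical characterizations of spherical laws, such as Eaton's (1986), impose a condition in every direction. We know of no earlier result that obtains ellipticity from two standardizations along a given line of covariances. Our argument continues the square roots analytically to negative cluster sizes, where the covariance matrix becomes singular and the rotations can be computed.

## 2 Setting

There are $T\ge3$ periods. Units $j=1,\dots,N_1$ are treated after period $t_j^*$, and $N_0$ controls are never treated. Untreated outcomes are $y_{i,t}(0)=\theta_i+\gamma_t+\eta_{i,t}$. Treatment effects, adoption dates and cluster sizes $Z_i\ge1$ are nonrandom, and we write $s_i=1/Z_i$. Limits are taken as $N_0\to\infty$ with $N_1$ fixed.

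Let $\mathcal V=\{v\in\mathbb R^T:\sum_t v_t=0\}$ be the space of contrasts, of dimension $d=T-1$. AF estimate a vector of effects by $\sum_j B_jA_j(Y_j-\bar Y)$. Here $Y_j$ stacks the outcomes of unit $j$, $\bar Y$ is the control average, and the rows of $B_jA_j$ are contrasts. The estimation error is $\sum_jB_jA_j(\eta_j-\bar\eta)$. We use their covariance model for clusters that aggregate individual data.

**Assumption 1** (Covariances). *The $\eta_i$ are independent with mean zero, and $\mathbb V[v'\eta_i]=v'(V_0+s_iV_1)v$ for $v\in\mathcal V$. The matrices $V_0$ and $V_1$ are positive definite on $\mathcal V$.*

The matrix $V_0$ comes from group shocks and $V_1$ from individual shocks. We do not assume that the two kinds of shock are independent. "Almost every $(V_0,V_1)$" refers to Lebesgue measure on pairs of positive definite forms on $\mathcal V$.

Let $M_j$ collect the $K_j$ nonzero rows of $B_jA_j$, which we take to be linearly independent. Put
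$$\Sigma_j(s)=M_j(V_0+sV_1)M_j'=\Lambda_{0j}+s\Lambda_{1j},\qquad H_j(s)=\Sigma_j(s)^{1/2},$$
using the symmetric positive definite root. We say that **the scale model holds for $M_j$** if $H_j(s_i)^{-1}M_j\eta_i$ has the same law for all controls $i$, and we let $\xi_j$ denote a vector with that law. This is AF's Assumption 3, restricted to the controls, with the specification of $H_j$ that they propose and estimate. For a single $M_j$, any $\xi_j$ with mean zero and identity covariance is possible.

**Example 1** (Leads and lags). The rows of $M_j$ are $b_{j,t}(e_t-e_{t_j^*})'$ for $t\ne t_j^*$, where the $e_t$ are coordinate vectors and the $b_{j,t}>0$ are aggregation weights. Here $K_j=d$. This covers AF's Example 3.

**Example 2** (Lags only). The rows of $M_j$ are positive multiples of the contrasts between each period $t>t_j^*$ and the average of periods $1,\dots,t_j^*$. This is AF's Example 2. If $t_1^*<t_2^*$, then $K_2<K_1$ and $M_2=RM_1$ for a matrix $R$.

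To approximate the estimation error, AF draw a control $i$ independently for each $j$, compute $\hat H_j(s_j)\hat H_j(s_i)^{-1}M_j(Y_i-\bar Y)$, restore the zero rows, and sum over $j$. Call the sum $\hat e$. Their band has half-width $\hat\iota_r\hat q$ in coordinate $r$, where the $\hat\iota_r$ are normalizing constants and $\hat q$ is the $1-\alpha$ quantile of $\max_r|\hat e_r|/\hat\iota_r$. We work with the exact resampling distribution.

## 3 Compatibility across adoption dates

Choose $C_j$, with columns $c_{jk}$, that diagonalizes $\Lambda_{0j}$ and $\Lambda_{1j}$ together:
$$C_j'\Sigma_j(s)C_j=\Delta(s)=\operatorname{diag}(\mu_1+s,\dots,\mu_{K_j}+s),\qquad \mu_k>0.$$
Let $\Gamma_j=C_j'C_j$. We call the $v_k=M_j'c_{jk}$ *principal contrasts*. They are uncorrelated in clusters of every size.

Suppose first that $K_1=K_2=d$. Then the $\mu_k$ and $v_k$ depend only on $(V_0,V_1)$, and we use the same ones for both units. Define
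$$\zeta_i=\big(v_k'\eta_i/\sqrt{\mu_k+s_i}\big)_{k=1}^d .$$
We say that **the errors are elliptical** if $\zeta_i$ has the same spherically symmetric law for all controls. In Example 1,
$$(\Gamma_j)_{kl}=\sum_{t\ne t_j^*}v_{k,t}v_{l,t}/b_{j,t}^2 .$$

Join $k\neq l$ by an edge if $(\Gamma_1)_{kl}\ne0$ or $(\Gamma_2)_{kl}\ne0$, and call the connected components *blocks*. A block is *nontrivial* if it has at least two elements. Call $k$ *active* if the $k$th columns of $\Gamma_1$ and $\Gamma_2$ are not proportional.

**Assumption 2** (Regularity). *$K_1=K_2=d$, the $\mu_k$ are distinct, and every element of a nontrivial block is active.*

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and the controls have infinitely many distinct sizes. The scale model holds for both $M_1$ and $M_2$ if and only if $\zeta_i$ has the same law for all controls and this law is invariant under all orthogonal transformations of the coordinates in each nontrivial block.*

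**Proof.** See Appendix B.2. ∎

Typically there is only one block, and then finitely many sizes are enough.

**Corollary 1.** *Under Assumption 1, consider Example 1 with $t_1^*\ne t_2^*$ and any weights.*

*(i) For almost every $(V_0,V_1)$, Assumption 2 holds with a single block. With infinitely many sizes, the scale model then holds for both units if and only if the errors are elliptical.*

*(ii) For $T\ge4$ there is a finite $n(T)$, depending only on $T$, with the following property. Whenever Assumption 2 holds with a single block, the same equivalence holds as soon as the controls have $n(T)$ distinct sizes.*

**Proof.** See Appendix B.3. ∎

A statement about almost every covariance could miss the models used in practice. Appendix A therefore gives an exact criterion when individual shocks are white noise and event studies are reported by cohort. For example, with random-walk group shocks, ellipticity is forced if and only if
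$$\gcd(2t_1^*-1,\;2t_2^*-1,\;T)=1 .$$
In particular, it is forced whenever the two dates are consecutive.

Dropping the leads does not remove the restriction.

**Proposition 2.** *Suppose Assumption 1 holds, $M_2=RM_1$, the controls have infinitely many distinct sizes, and $\mathbb E\exp(\epsilon\|\eta_i\|)<\infty$ for some control $i$ and some $\epsilon>0$. Suppose the roots of $\det\Sigma_2(s)$ are simple and none is a root of $\det\Sigma_1(s)$.*

*If the scale model holds for $M_1$ and $M_2$, then $\xi_2\overset d=-\xi_2$. If also the graph of nonzero off-diagonal entries of $\Gamma_2$ is connected, then $\xi_2$ is spherical. When $K_2<K_1$, as in Example 2, the conditions on the roots and on the graph hold for almost every $(V_0,V_1)$.*

**Proof.** See Appendix B.4. ∎

**Remark 1.** These restrictions concern the controls alone, so they can be checked in the data. Under the conditions of Corollary 1, skewness in any one contrast refutes the model.

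**Remark 2.** AF's assumption also allows symmetric positive definite matrices $H_j(s)$ for which $\xi_j$ has covariance $\Omega_j\ne I$. In that case $\Omega_j^{1/2}H_j\Omega_j^{1/2}$ is the symmetric root of $\Omega_j^{1/2}\Sigma_j\Omega_j^{1/2}$. Their assumption is then our scale model for $\Omega_j^{1/2}M_j$, and our results apply to these matrices. In Example 1, the restriction can be avoided by coordinating the $\Omega_j$ so that the new $\Gamma_j$ are proportional. In Example 2, the root conditions do not involve the $\Omega_j$, so no such choice avoids symmetry.

**Remark 3.** We do not classify the cases where Assumption 2 fails, and we have no explicit bound on $n(T)$. The tail condition in Proposition 2 cannot be replaced by finite variance (Appendix A.2). Our results do not restrict the method when it is used only for a scalar average effect.

## 4 Inference method

AF's theorems take the scale model as given, and nothing above contradicts them. The next result shows what can happen when the model is true for one base period and is used with another.

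**Proposition 3.** *Suppose Assumption 2 holds with a single block, and the empirical distribution of the controls' $s_i$ converges weakly to $\pi$. Consider AF's band for the event study of unit 2 alone, based on $M_2$. Suppose it uses consistent estimators of $\Lambda_{02}$ and $\Lambda_{12}$, and that $\hat\iota_r\to_p\iota_r>0$, with $\iota_r$ not depending on the shape of the errors.*

*There is a finite set $\mathcal E\subset[0,1]$ with the following property. If $\pi(\mathcal E)<\alpha$, then for every $\delta>0$ there are errors such that Assumption 1 holds, the vectors $H_1(s_i)^{-1}M_1\eta_i$ are iid across all units with a Gaussian mixture law, and the coverage of the band has limit superior at most $\delta$.*

**Proof.** See Appendix B.5. ∎

This is a worst case and says nothing about the error in a given application. It can, however, be avoided at little cost, by stating the model once and in terms that do not refer to a base period.

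**Assumption 3** (Common shape). *The vector $\zeta_i$ has the same law for all units, treated or not.*

Here $\zeta_i$ is defined from the principal contrasts of the whole space $\mathcal V$, whatever the target. Its law may be any law with mean zero and identity covariance.

In Example 1, under the conditions of Corollary 1, AF's assumption implies Assumption 3 with a spherical law. Indeed, $\zeta_i$ is an orthogonal transformation of $H_j(s_i)^{-1}M_j\eta_i$, so every $\xi_j$ has the common spherical law, and their assumption extends this law to the treated units. Assumption 3 is thus strictly weaker there. It leads to the following procedure.

1. Choose any matrix $D$ whose rows are a basis of $\mathcal V$, and write $B_jA_j=E_jD$. Compute $\hat x_i=D(Y_i-\bar Y)$ for each control.
2. Regress $\hat x_i\hat x_i'$ on $(1,s_i)$ by least squares, entry by entry. Let $\hat\Sigma(s)$ be the fitted value at $s$.
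3. Draw controls $i(1),\dots,i(N_1)$ uniformly with replacement, and compute
$$\hat e=\sum_{j=1}^{N_1}E_j\big\{\hat\Sigma(s_j)\hat\Sigma(s_{i(j)})^{-1}\big\}^{1/2}\hat x_{i(j)},$$
using the root with positive eigenvalues. Form the band as in Section 2.

We take the root of a ratio in place of a ratio of roots, and we rescale before aggregating. Neither ingredient of the rescaling is new. The matrix in step 3 is the affine-invariant transport between covariance matrices (Yair, Ben-Chen and Talmon, 2019), and the principal contrasts are invariant coordinates in the sense of Tyler, Critchley, Dümbgen and Oja (2009).

**Proposition 4.** *Suppose Assumptions 1 and 3 hold, the sample variance of the controls' $s_i$ is bounded away from zero, and $\hat\iota_r\to_p\iota_r>0$. Let $e=\sum_jB_jA_j\eta_j$, and suppose $\max_r|e_r|/\iota_r$ has a continuous distribution function. Then the procedure is well defined with probability approaching one, its draws do not depend on $D$, and the coverage of the band converges to $1-\alpha$.*

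**Proof.** See Appendix B.6. ∎

## A Parametric models for examples

### A.1 White-noise individual shocks

Consider Example 1 with weights that do not depend on $t$, and write $a=t_1^*\ne b=t_2^*$. Let $V_1=\sigma^2I$, so that the $v_k$ are the eigenvectors of $V_0$ compressed to $\mathcal V$. Suppose that the $\mu_k$ are distinct and that $v'V_0v$ is unchanged on $\mathcal V$ when time is reversed. The latter holds if the group shock has stationary increments.

**Corollary 2.** *In this model, Assumption 2 holds. Each $k$ with $v_{k,a}=v_{k,b}=0$ is a block by itself, and the other indices form one nontrivial block. Hence, with infinitely many sizes, the two scale models force ellipticity if and only if no $v_k$ vanishes at both base periods.*

**Proof.** We have $\Gamma_j\propto I-u_ju_j'$, where $u_j=(\sigma v_{k,t_j^*})_k$. The $\sigma v_k$ are an orthonormal basis of $\mathcal V$, so $\|u_j\|^2=1-1/T$ and $u_1'u_2=-1/T$.

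An index where both $u_j$ vanish is isolated. Since $u_1'u_2\neq0$, there is an index where neither vanishes, and it is adjacent to every other index where at least one does not. The resulting block is nontrivial because $u_1$ and $u_2$ are linearly independent.

Suppose $k$ is inactive, and write $v=v_k$. Then $v-v_ae_a=\kappa(v-v_be_b)+c\mathbf 1$ for some $\kappa>0$ and some $c$. If $\kappa=1$, then $T\ge3$ gives $c=0$, so $v_a=v_b=0$.

Otherwise, exchanging $a$ and $b$ if needed, let $\kappa>1$. Then $v$ equals a constant $m\ne0$ outside $\{a,b\}$, with $v_a=(1-1/\kappa)m$ and $v_b=(1-\kappa)m$. Since the entries sum to zero, $\kappa+1/\kappa=T$. Thus $\kappa>2$ and $|v_b|>|m|>|v_a|$. But a simple eigenvector is even or odd under time reversal, so an absolute value that occurs only once must occur in the middle period. This cannot hold for both $a$ and $b$. So every index in the nontrivial block is active, and Proposition 1 applies. ∎

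For a random walk, the compression of $V_0$ is proportional to the pseudoinverse of the Laplacian of a path. Its eigenvalues are distinct, and $v_{k,t}\propto\cos\{\pi k(2t-1)/(2T)\}$ for $k=1,\dots,T-1$. This vanishes at $t$ exactly when $k(2t-1)/T$ is an odd integer. With $h=\gcd(2a-1,2b-1,T)$, it vanishes at both $a$ and $b$ exactly when $k$ is an odd multiple of $T/h$. There are $(h-1)/2$ such indices, which proves the criterion in Section 3.

For stationary AR(1) shocks with coefficient $\rho$, the compression of $V_0$ is proportional to that of the matrix with entries $(\rho^{|t-t'|}-1)/(1-\rho)$. This matrix is polynomial in $\rho$ and gives the random walk at $\rho=1$. Distinctness of the eigenvalues is the nonvanishing of a discriminant. No eigenvector vanishes at both dates exactly when the Krylov vectors generated by the projections of $e_a$ and $e_b$ span $\mathcal V$ (Hautus, 1969), which is again the nonvanishing of a polynomial in $\rho$. So if $h=1$, ellipticity is forced for all but finitely many $\rho$.

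### A.2 Heavy tails

Let $K_2=1<K_1$. The vectors $u(s)=H_1(s)R'/H_2(s)$ have unit length and satisfy $Ru(s)>0$. Hence there is a smooth odd function $\chi$ on the sphere that equals one at $u(s)$ for all $s\in[0,1]$.

Take a nonzero, real, smooth $g$ with compact support in $(0,\infty)$. The function $\mathrm i\,g(\|x\|)\chi(x/\|x\|)$ is the Fourier transform of a real Schwartz function whose moments all vanish. Add a small multiple of that Schwartz function to a standardized multivariate $t$ density. The result is the density of a vector $\xi_1$ with mean zero and identity covariance. The characteristic function of $u(s)'\xi_1$ does not depend on $s$ and is not real. Thus both scale models hold, and $\xi_2$ is not symmetric.

## B Proofs of main results

### B.1 Preliminaries

Let $P_W$ be the orthogonal projection on a subspace $W$. A continuous function $f:\mathbb R^K\to\mathbb C$ is *radial on $W$* if it is invariant under all orthogonal maps that fix $W^\perp$ pointwise. For a plane it suffices to check rotations, which have the same orbits. The next lemma is elementary and of a familiar kind.

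**Lemma 1.** *If $f$ is radial on two nonorthogonal subspaces $W_1$ and $W_2$, each of dimension at least two, then it is radial on $W=W_1+W_2$.*

**Proof.** Write $P_j=P_{W_j}$. Fix $x_0\perp W$ and a sphere in $W$ centered at zero. Let $\mathcal O$ be a nonempty level set of $f(x_0+\cdot)$ in that sphere. It suffices to show that $\mathcal O$ meets $W_1$, where the function takes only one value on the sphere.

Let $x=u+z$ maximize $\|P_1x\|$ over $\mathcal O$, with $u\in W_1$ and $z\perp W_1$. Suppose $z\ne0$. Then $w=P_2z\ne0$, since $z\in W$. Rotating $u$ within $W_1$, we may assume $u\perp w$, and hence $P_2u\perp w$.

We remain in $\mathcal O$ if we replace $P_2x=P_2u+w$ by any vector of $W_2$ with the same norm. The first-order condition for the maximum says that $P_2u$ is a multiple of $P_2u+w$, so $P_2u=0$. For every $\tilde w\in W_2$ with $\|\tilde w\|=\|w\|$, we then have
$$\|P_1(x-w+\tilde w)\|^2=\|u\|^2+\|P_1(\tilde w-w)\|^2 .$$
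Maximality gives $P_1(\tilde w-w)=0$. These differences span $W_2$, so $W_1\perp W_2$, a contradiction. ∎

It follows that the maximal subspaces of dimension at least two on which $f$ is radial are mutually orthogonal. We call them the *radial subspaces* of $f$.

We next extend $H_j$ to complex $s$. Primes denote transposition without conjugation. Take the branch of the square root that is positive on the positive reals and is cut along the negative imaginary axis.

If $\operatorname{Im}s\ge0$, the eigenvalues of $\Sigma_j(s)$ have nonnegative imaginary part, because $\Lambda_{1j}$ is positive definite. They are nonzero unless $s$ is one of the roots $-\mu_k$. By the holomorphic functional calculus, $H_j(s)$ is therefore holomorphic, symmetric and invertible near every point of the closed upper half-plane other than these roots.

Suppose $-\mu_k$ is a simple root. The real symmetric matrix $\Sigma_j(-\mu_k)$ has kernel spanned by $c_{jk}$. Near $-\mu_k$, the corresponding eigenvalue $\lambda_j(s)$ and eigenprojection $\Pi_j(s)$ are holomorphic (Kato, 1966, Chapter II), and $\lambda_j$ has derivative $\|c_{jk}\|^{-2}>0$ at $-\mu_k$.

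Put $s=-\mu_k+\tau^2$. For small $\tau$ in the open first quadrant, $H_j(s)$ equals
$$\tilde H_j(\tau)=\tau\,\ell_j(s)\Pi_j(s)+J_j(s). \tag{1}$$
Here $\ell_j$ is holomorphic with $\ell_j(-\mu_k)>0$. The term $J_j(s)$ is the holomorphic contribution of the other eigenvalues; it vanishes on the range of $\Pi_j(s)$ and is invertible on its kernel. Formula (1) defines $\tilde H_j$ on a full disc around zero. With $F_j(s)=I-2\Pi_j(s)$,
$$\tilde H_j(-\tau)=F_j(s)\tilde H_j(\tau)=\tilde H_j(\tau)F_j(s). \tag{2}$$

We will use the following consequence of the identity theorem, which we call *continuation*. Suppose a polynomial identity in the entries of the $H_j(s)^{\pm1}$ holds for infinitely many $s\in[0,1]$. Then it holds on the upper half-plane, and hence also for the $\tilde H_j(\tau)^{\pm 1}$ at all small $\tau\ne0$.

### B.2 Proof of Proposition 1

Write $M_2=RM_1$, so that $R'C_2=C_1$. Let
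$$U(s)=H_2(s)^{-1}RH_1(s),$$
which is orthogonal for $s\in[0,1]$.

**Lemma 2.** *Under Assumption 2, let $f_1,f_2$ be continuous functions with $f_1=f_2\circ U(s)$ for all $s$ in an infinite set $\mathcal S\subset[0,1]$. Then $f_1$ is radial on $\operatorname{span}\{c_{1k}:k\in\mathcal B\}$ for each nontrivial block $\mathcal B$.*

**Proof.** *Step 1: expansion at a singular point.* Fix an active $k$ and write $c_j=c_{jk}$. When $\ell_j,\Pi_j,J_j,F_j$ appear without an argument, they are evaluated at $-\mu_k$. Let $\tilde U(\tau)=\tilde H_2(\tau)^{-1}R\tilde H_1(\tau)$.

The only possible pole of $\tilde U$ at zero comes from $(\tau\ell_2(s))^{-1}\Pi_2(s)R\tilde H_1(\tau)$. It is absent, because $c_2'RJ_1=c_1'J_1=0$. So $\tilde U(\tau)=U_0+\tau U_1+O(\tau^2)$. By continuation, $\tilde U'\tilde U=I$. Hence $U_0'U_0=I$, and $X=U_0'U_1$ is antisymmetric.

By (2), $\tilde U(-\tau)=F_2(s)\tilde U(\tau)F_1(s)$. Comparing coefficients gives $U_0=F_2U_0F_1$ and $U_1=-F_2U_1F_1$. The first equation implies
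$$U_0c_1\text{ is a nonzero multiple of }c_2. \tag{3}$$
Together, the two equations give $X=-F_1XF_1$. Therefore
$$X=yc_1'-c_1y'\qquad\text{for some }y\in\mathbb C^d\text{ with }c_1'y=0 .$$

We claim that $y\ne0$. The coefficient of $\tau$ in $\tilde H_2\tilde U=R\tilde H_1$ gives
$$\ell_2\Pi_2U_0+J_2U_1=\ell_1R\Pi_1 .$$
If $y=0$, then $U_1=0$. Applying this equation to $c_1$ then shows that $Rc_1$ is proportional to $c_2$. Multiplying by $C_2'$ and using $C_2'R=C_1'$, we find that the $k$th columns of $\Gamma_1$ and $\Gamma_2$ are proportional. This contradicts activity.

*Step 2: a plane of symmetry.* Let $\mathcal G$ be the compact group of orthogonal maps that preserve $f_1$, and fix $s_*\in\mathcal S$. Then $U(s_*)'U(s)\in\mathcal G$ for all $s\in\mathcal S$.

Let $p$ be a real $\mathcal G$-invariant polynomial, and put $\tilde p=p\circ U(s_*)'$. Then $\tilde p\circ U(s)=p$ on $\mathcal S$. By continuation and continuity, $\tilde p\circ\tilde U(\tau)=p$ for all small $\tau$. Taking $\tau=0$ gives $\tilde p=p\circ U_0'$, so $p(U_0'\tilde U(\tau)x)=p(x)$. Differentiating at zero,
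$$\nabla p(x)'Xx=0\qquad\text{for all }x\in\mathbb R^d .$$

Since $p$ and $c_1$ are real, this holds separately for the real and imaginary parts of $y$. One of them, say $y_0$, is nonzero, and it does not depend on $p$. So every invariant polynomial is preserved by the rotations of the plane spanned by $c_1$ and $y_0$. Invariant polynomials separate the orbits of a compact group, by Stone–Weierstrass and Haar averaging. Hence $f_1$ is also preserved by these rotations. Thus $c_{1k}$ lies in a radial subspace $W(k)$ of $f_1$.

*Step 3: joining the planes.* For $s\in\mathcal S$, the map $U(s)$ gives a bijection between the finitely many radial subspaces of $f_1$ and those of $f_2$. One such bijection, $W\mapsto\tilde W$, occurs for infinitely many $s$. For those $s$ we have $U(s)P_W=P_{\tilde W}U(s)$.

By continuation and continuity, $U_0P_W=P_{\tilde W}U_0$ at each active $k$. By (3), $c_{2k}\in\tilde W(k)$.

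If $k$ and $l$ are adjacent, then both are active, and $c_{1k}'c_{1l}\ne0$ or $c_{2k}'c_{2l}\ne0$. Distinct radial subspaces are orthogonal, so in either case $W(k)=W(l)$. All the $c_{1k}$ with $k\in\mathcal B$ therefore lie in one radial subspace. ∎

We now prove the proposition. Multiplying $M_j$ on the left by an orthogonal matrix changes neither $\Gamma_j$ nor the truth of the scale model. So we may assume $C_j=\Gamma_j^{1/2}$.

Then $C_j$, $\Sigma_j(s)=C_j^{-1}\Delta(s)C_j^{-1}$ and $H_j(s)$ are block diagonal. So is the orthogonal matrix $Q_j(s)=\Delta(s)^{-1/2}C_jH_j(s)$, which equals one on each singleton block. Moreover,
$$\zeta_i=Q_j(s_i)\,H_j(s_i)^{-1}M_j\eta_i. \tag{4}$$

If the $\zeta_i$ have a common law with the stated invariance, then $Q_j(s_i)'\zeta_i$ has that same law for every $i$. So both scale models hold.

Conversely, if both hold, then $\xi_2\overset d=U(s_i)\xi_1$ for every control. Apply Lemma 2 to the characteristic functions of $\xi_1$ and $\xi_2$. The vectors $c_{1k}$, $k\in\mathcal B$, span the coordinate subspace of $\mathcal B$, so the law of $\xi_1$ has the stated invariance. By (4), $\zeta_i\overset d=\xi_1$ for every control. ∎

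### B.3 Proof of Corollary 1

(i) Define $\omega_{j,t}=b_{j,t}^{-2}$ for $t\ne t_j^*$, and $\omega_{j,t_j^*}=0$. The inner products $\langle v,w\rangle_j=\sum_t\omega_{j,t}v_tw_t$ on $\mathcal V$ are not proportional. If they were, with ratio $\kappa>0$, put $u_t=\omega_{1,t}-\kappa\omega_{2,t}$. Testing on $e_t-e_{t'}$ gives $u_t+u_{t'}=0$ for all $t\ne t'$. Since $T\ge3$, this forces $u=0$, whereas $u_{t_1^*}<0$.

An index $k$ is inactive exactly when $v_k$ is a generalized eigenvector of these two inner products. Such vectors lie in finitely many proper subspaces. So, for almost every choice of $(v_k,\mu_k)_{k\le d}$, the $\mu_k$ are distinct, all indices are active, and $\langle v_k,v_l\rangle_1\ne0$ for all $k,l$.

The map from $(v_k,\mu_k)_k$ to $(V_0,V_1)$ is smooth and onto, and both spaces have dimension $d(d+1)$. It therefore sends the exceptional null set to a null set. The rest follows from Proposition 1.

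(ii) We use two known results.

- For $d\ge3$ there is $\epsilon(d)>0$ such that every compact subgroup of $O(d)$ that is not transitive on the unit sphere has two orbits at angular distance at least $\epsilon(d)$. See Greenwald (2000, Theorem 4.3), restated as Theorem 9 in Gorodski et al. (2019).
- In a semialgebraic family of subsets of $\mathbb R$, the finite members have bounded cardinality (van den Dries, 1998, Chapter 3).

Suppose both scale models hold and $\xi_1$ is not spherical. Its symmetry group $\mathcal G$ is then not transitive. Choose unit vectors $x_0,x_1$ whose orbits are at least $\epsilon=\epsilon(d)$ apart, and integrate against Haar measure to define
$$p(x)=\int_{\mathcal G}\Big(\frac{1+x'gx_0}{2}\Big)^m dg .$$
Then $p(x_1)\le\{(1+\cos\epsilon)/2\}^m$. The average of $p$ over the sphere is at least $w\{(1+\cos(\epsilon/2))/2\}^m$, where $w>0$ is the normalized area of a cap of radius $\epsilon/2$. So, for some $m$ depending only on $d$, the invariant polynomial $p$ is not radial on $\mathbb R^d$.

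Let $s_*$ be the inverse size of one control. The set
$$\{s\in[0,1]:p\circ U(s_*)'U(s)=p\}$$
contains the inverse size of every control. It is finite, by Lemma 2 applied to $f_1=p$ and $f_2=p\circ U(s_*)'$.

These sets form a semialgebraic family, indexed by $s_*$, $R$, $\Lambda_{01}$, $\Lambda_{11}$ and the coefficients of a polynomial of degree at most $m$. The number of distinct sizes is therefore bounded by a constant depending only on $T$. With more sizes, $\xi_1$ is spherical, and (4) shows that the errors are elliptical. The converse also follows from (4). ∎

### B.4 Proof of Proposition 2

Both $\xi_j$ have moment generating functions near zero, so their laws are determined by their moments. Fix $m\ge1$ and let $p_j(x)=\mathbb E(x'\xi_j)^m$. Computing the $m$th moment of $y'M_2\eta_i$ in two ways gives
$$p_2(H_2(s)y)=p_1(H_1(s)R'y)$$
at infinitely many $s\in[0,1]$.

Continue this identity to a root $-\mu_k$ of $\det\Sigma_2$. There $H_1$ is holomorphic in $s$, so the right side is even in $\tau$. By (2) and the invertibility of $\tilde H_2(\tau)$ for $\tau\ne0$, we get $p_2\circ F_2(s)=p_2$ for all $s$ near $-\mu_k$. The neighborhood does not depend on $m$.

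For real $s$, the matrix $F_2(s)$ is the reflection along a real unit eigenvector $x(s)$ of $\Sigma_2(s)$. We choose $x(s)$ smoothly, with $x=x(-\mu_k)$ proportional to $c_{2k}$. The law of $\xi_2$ is invariant under all these reflections.

Let $\dot x$ be the derivative of $x(s)$ at $-\mu_k$, and suppose $k$ has a neighbor $l$ in the graph. If $\dot x=0$, differentiating the eigenvalue equation gives $\Lambda_{12}c_{2k}=\|c_{2k}\|^{-2}c_{2k}$. Then $0=c_{2l}'\Lambda_{12}c_{2k}$ implies $c_{2l}'c_{2k}=0$, a contradiction. So $\dot x\ne0$.

The curve $F_2(-\mu_k)F_2(s)$ lies in the closed symmetry group of $\xi_2$. It passes through the identity with derivative $2(x\dot x'-\dot xx')$. This matrix is therefore in the Lie algebra of the group, and the characteristic function of $\xi_2$ is radial on a plane containing $c_{2k}$.

By Lemma 1, the characteristic function is radial on the span of the $c_{2k}$ in each connected component with at least two elements. For an isolated $k$, the reflection $F_2(-\mu_k)$ gives the same conclusion. These spans form an orthogonal decomposition of $\mathbb R^{K_2}$. Thus $\xi_2$ is symmetric, and it is spherical if the graph is connected.

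Finally, let $K_2<K_1$. By the parametrization in Appendix B.3, for almost every $(V_0,V_1)$ the roots of $\det\Sigma_2$ are simple and $\Gamma_2$ has no zero entry. The resultant of the two determinants is a polynomial in $(\Lambda_{01},\Lambda_{11})$, and it remains to show that it is not identically zero.

Change coordinates so that $R=[I\;\,0]$, and take $\Lambda_{11}=I$. Give $\Lambda_{01}$ distinct positive diagonal entries $a_1,\dots,a_{K_1}$. Put a small $\beta\ne0$ in positions $(k,K_2+1)$ and $(K_2+1,k)$ for all $k\le K_2$, and zeros elsewhere. The roots of $\det\Sigma_2$ are then the $-a_k$ with $k\le K_2$, and
$$\det\Sigma_1(-a_k)=-\beta^2\prod_{l\ne k,\,K_2+1}(a_l-a_k)\ne0 .$$
So the determinants have no common root at this point. ∎

### B.5 Proof of Proposition 3

**Lemma 3.** *Let $X_i=G(s_i)\varepsilon_i$, where the $\varepsilon_i$ are iid with mean zero and finite variance. Let $G$ and $L$ be continuous matrix functions on $[0,1]$, and suppose $\sup_s\|\hat L(s)-L(s)\|\to_p0$. For every bounded Lipschitz $\psi$, summing over controls,*
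$$\frac1{N_0}\sum_i\Big\{\psi\big(\hat L(s_i)(X_i-\bar X)\big)-\mathbb E\,\psi\big(L(s_i)X_i\big)\Big\}\to_p0 .$$

**Proof.** The average of $\|\hat L(s_i)(X_i-\bar X)-L(s_i)X_i\|$ is at most
$$\sup_s\|\hat L-L\|\,\frac1{N_0}\sum_i\|X_i\|+\sup_s\|\hat L\|\,\|\bar X\|=o_p(1).$$
Chebyshev's inequality, applied to the independent bounded variables $\psi(L(s_i)X_i)$, completes the proof. ∎

Let $h_r'$ be row $r$ of $H_2(s_2)$ divided by $\iota_r$, and put $\|y\|_*=\max_r|h_r'y|$. Let $h$ be a longest $h_r$, let $\bar h=\|h\|$, and set $x=U(s_2)'h/\bar h$.

Then $\|U(s)x\|_*\le\bar h$ for $s\in[0,1]$, with equality at $s=s_2$. Let $\mathcal E$ be the set where equality holds. On $\mathcal E$, the unit vector $U(s)x$ is one of the finitely many vectors $\pm h_r/\bar h$.

If $\mathcal E$ were infinite, then $U(s)x$ would equal some fixed $w$ for infinitely many $s$. Lemma 2, with $f_1(y)=x'y$ and $f_2(y)=w'y$, would make a nonzero linear function radial. So $\mathcal E$ is finite.

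Suppose $\pi(\mathcal E)<\alpha$. Choose $\gamma>0$ with
$$\pi\{s:\|U(s)x\|_*<\bar h-3\gamma\}>1-\alpha .$$
Define $\varepsilon$ as a mixture. With probability $1-\nu$, it is $\pm x/2$, with a fair sign, plus independent $N(0,\sigma^2I)$ noise. With probability $\nu$, it is centered Gaussian with covariance $\{I-(1-\nu)(xx'/4+\sigma^2I)\}/\nu$. For $\sigma<1/2$ this is well defined, and $\varepsilon$ has mean zero and identity covariance.

Let $S\sim\pi$ be independent of $\varepsilon$. Taking $\nu<\delta/2$ small, and then $\sigma$ small, we obtain
$$\mathbb P\big[\|U(S)\varepsilon\|_*<\bar h/2-\gamma\big]>1-\alpha,\qquad \mathbb P\big[\|U(s_2)\varepsilon\|_*>\bar h/2-\gamma/2\big]\ge1-\delta .$$

Set $M_1\eta_i=H_1(s_i)\varepsilon_i$, with iid copies of $\varepsilon$. Assumption 1 holds because $M_1$ has rank $d$. Apply Lemma 3 with $G(s)=RH_1(s)$ and $L(s)=H_2(s_2)H_2(s)^{-1}$. The resampling law of $\max_r|\hat e_r|/\hat\iota_r$ converges weakly in probability to the law of $\|U(S)\varepsilon\|_*$. Hence $\hat q\le\bar h/2-\gamma$ with probability approaching one.

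The largest normalized coordinate of the actual estimation error is $\|U(s_2)\varepsilon_2\|_*+o_p(1)$ in absolute value. The limit superior of the coverage is therefore at most $\delta$. ∎

### B.6 Proof of Proposition 4

Let $x_i=D\eta_i$ and $\Sigma(s)=D(V_0+sV_1)D'$. Define $C$ by $D'C=[v_1,\dots,v_d]$, and put $G(s)=(C')^{-1}\Delta(s)^{1/2}$. Then $x_i=G(s_i)\zeta_i$ and $\Sigma(s)=G(s)G(s)'$. Since the $\Delta(s)$ are diagonal,
$$\{\Sigma(s_j)\Sigma(s)^{-1}\}^{1/2}=(C')^{-1}\Delta(s_j)^{1/2}\Delta(s)^{-1/2}C'=G(s_j)G(s)^{-1}. \tag{5}$$

The regression coefficients are averages of the $\hat x_i\hat x_i'$ with bounded nonrandom weights. The matrices $x_ix_i'-\Sigma(s_i)$ are independent, centered and uniformly integrable, and $\bar x\to_p0$. By the weak law of large numbers, $\hat\Sigma\to_p\Sigma$ uniformly on $[0,1]$.

Thus $\hat\Sigma$ is positive definite on $[0,1]$ with probability approaching one. The root is continuous on matrices with positive eigenvalues, so the estimated version of (5) converges uniformly as well.

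By Lemma 3 and (5), the resampling law of the $j$th summand of $\hat e$ converges weakly in probability to the law of $E_jG(s_j)\zeta_j=B_jA_j\eta_j$. The summands are independent given the data, so the resampling law of $\hat e$ converges to the law of $e$.

Let $\Psi$ be the distribution function of $\max_r|e_r|/\iota_r$. It is continuous, so its resampling counterpart converges to it uniformly in probability. For every small $\delta>0$, with probability approaching one, $\hat q$ then lies between the $1-\alpha-\delta$ and $1-\alpha+\delta$ quantiles of $\Psi$. The estimation error is $e+o_p(1)$, so every limit point of the coverage is within $\delta$ of $1-\alpha$.

Finally, replace $D$ by $AD$ with $A$ invertible. This sends $\hat x_i$ to $A\hat x_i$, $\hat\Sigma$ to $A\hat\Sigma A'$, and $E_j$ to $E_jA^{-1}$. It conjugates the root in step 3 by $A$, so $\hat e$ is unchanged. ∎
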